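\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\la}{\lambda}
\newcommand{\pa}{\partial}
\newcommand{\di}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ur}{\underline{r}}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{assumption}{\it Assumption}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}
\newtheorem{problem}{\bfseries Problem}

\title{\LARGE\bf Proxy Control Barrier Functions with Bounded Inputs: Feasibility on Compact Safe Sets and a Sharp Asymptotic Bound for One Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
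The Proxy Control Barrier Function (PCBF) scheme of Wang and Xu keeps a strict-feedback system safe by filtering the input of a proxy subsystem with $m$ integrators. Its main theorem assumes an exact proxy model, an unbounded input, one constraint, and a nonzero control coefficient on the whole boundary. This work constructs a PCBF for compact safe sets that admits bounded model uncertainty, finitely many constraints, and an input bound. Under a strict inward-pointing condition, the design inequalities can always be met with a sufficiently large bound. The resulting filter is feasible and locally Lipschitz, and it keeps all proxy signals bounded. An input bound of order $\xi^{-m}$ covers all initial states with safety margin $\xi$ and a bounded initial virtual state. For one constraint with a known control direction, we determine the exact leading constant of the least sufficient bound as $\xi\to0$. The PCBF attains this constant, and knowing the disturbances in advance does not reduce it. The same law holds for the physical input if the inner gains are known invertible functions of the constrained state and the unknown inner drifts satisfy a growth condition.
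\end{abstract}

\section{Introduction}

A Control Barrier Function (CBF) turns a state constraint into an affine condition on the input, which can then be used to filter a nominal controller \cite{ames}. Finding one is difficult when the input reaches the constraint through several uncertain subsystems. Wang and Xu \cite{wx} addressed this difficulty with the Proxy Control Barrier Function (PCBF) scheme. They design the barrier for a proxy subsystem, made of the constrained dynamics and a chain of integrators, and leave the rest of the plant to a tracking controller. Their main result \cite[Theorem 1]{wx} establishes feasibility and safety for an unbounded proxy input. They leave uncertain proxy dynamics and input constraints as future work \cite[Sec.~II-B and Remark 4]{wx}.

Several other methods cover parts of this problem. CBF backstepping \cite{taylor} has been extended to unmatched disturbances, with an unconstrained input \cite{cohen}. Uncertain cascades with several constraints are treated in \cite{wu} under a disjointness condition, and model-free CBFs for higher-order systems are obtained from funnel control in \cite{lanza}. Time-scale separation is used to lift safety certificates in \cite{digregorio}. For bounded inputs, sufficient conditions are available through braking maneuvers \cite{breeden}, reduced-order models \cite{molnar}, backup controllers \cite{gurriet,vanwijk,rabiee,alan}, and dynamic safety margins \cite{freire}. An explicit sufficient input bound for second-order systems appears in \cite{bubble}. These conditions do not say how much input is necessary. We are not aware of a CBF for uncertain nonlinear systems of arbitrary relative degree whose input bound is matched, with its constant, by a lower bound valid for all controllers.

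This paper gives such a construction within the PCBF scheme. It makes three contributions, all for compact safe sets that satisfy a strict inward-pointing condition.
(i) We construct a PCBF that respects an input bound, provided that explicit design inequalities hold. It allows uncertain proxy dynamics, intersecting constraints, and boundary points at which the control coefficient vanishes. Lipschitz continuity of the filter, global existence, and boundedness of the virtual states are proved (Theorem~\ref{thm:pcbf}).
(ii) We show that a bound of order $\xi^{-m}$ suffices, where $\xi$ is the initial safety margin and $m$ is the number of integrators. For one constraint with a known control direction, the least sufficient bound is $(\Gamma_\rho+o(1))\xi^{-m}$ as $\xi\to0$, with an explicit constant $\Gamma_\rho$, and the PCBF attains it (Theorem~\ref{thm:sharp}).
(iii) We transfer these bounds to the physical input, for plants with known inner gains and a growth bound on the unknown inner drifts (Theorem~\ref{thm:plant}).

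Sec.~\ref{sec:problem} states the problem. Sec.~\ref{sec:main} treats the proxy input, Sec.~\ref{sec:plant} treats the physical input, and Sec.~\ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

\textit{Notation}: We write $[i]=\{1,\dots,i\}$ and $a_+=\max\{a,0\}$. Vectors carry the Euclidean norm and matrices the induced norm. The stack of $z_1,\dots,z_i$ is $\bar z_i$. Gradients are row vectors, and $L_fh=\frac{\pa h}{\pa x}f$. Smooth means $C^\infty$. Solutions are understood in the sense of Carath\'eodory, and $\inf\emptyset=\infty$.

\section{Motivation and Problem Formulation}\label{sec:problem}

\subsection{Motivation}

Theorem 1 of \cite{wx} concerns known dynamics $\dot x=f_0(x)+g_0(x)z_1$ and a safe set $\{h\ge0\}$. It has three hypotheses:
\begin{itemize}
\item[(i)] $L_{g_0}h\neq0$ in a layer $\{0\le h<\xi_0\}$;
\item[(ii)] the barrier gains satisfy an inequality involving the tracking error bound and its derivatives;
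\item[(iii)] a family of $m+1$ recursively defined functions is positive at the initial state.
\end{itemize}
It concludes that a certain affine inequality in the proxy input is solvable, and that Lipschitz controllers satisfying it are safe. It does not bound the input or the virtual states.

Hypothesis (i) fails on every nonempty compact safe set if $g_0$ is constant and lacks full row rank. To see this, choose a nonzero row vector that annihilates $g_0$ and maximize the associated linear function over the set. At a maximizer, $h=0$ and $\frac{\pa h}{\pa x}$ is a multiple of that row vector. A simple instance is
\begin{equation}\label{disc}
\dot x_1=z_1,\qquad \dot x_2=c-x_2,\qquad h=1-x_1^2-x_2^2 .
\end{equation}
Example~\ref{ex:disc} will show that a bounded proxy input suffices for \eqref{disc} if $|c|<1$, whereas no bound suffices if $c=1$. We therefore need a boundary condition that separates these cases, together with a way to compute the required input.

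\subsection{Problem Formulation}

The plant is
\begin{subequations}\label{plant}
\begin{align}
\dot x&=f_0(x,d)+g_0(x,d)z_1,\\
\dot z_i&=f_i(t,x,\bar z_i)+g_i(x,\bar z_i)z_{i+1},\quad i\in[n],\qquad z_{n+1}=u,
\end{align}
\end{subequations}
with $x\in\R^p$ and $z_i\in\R^{p_i}$. The maps $f_0,g_0$ are smooth and known. The signal $d$ is measurable and unknown, with values in a known nonempty compact subset $\D$ of a Euclidean space. It represents bounded errors in the drift and in the input matrix. The functions $f_i,g_i$, $i\in[n]$, may be unknown. Given smooth functions $h_1,\dots,h_J$, let
\[
\C=\{x:h_j(x)\ge0,\ j\in[J]\}\neq\emptyset,\qquad \pa\C=\{x\in\C:\min_jh_j(x)=0\}.
\]

\begin{problem}
Given $R\ge0$ and a margin $\xi>0$, design a safety filter that keeps $x(t)\in\C$ whenever $h_j(x(0))\ge\xi$ and $\|z_i(0)\|\le R$ for all $j$ and $i$, using an input bound that is as small as possible.
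\end{problem}

\section{Input-Constrained PCBF Control Design}\label{sec:main}

\subsection{System Decomposition}

We use the decomposition of \cite{wx}. For an integer $m\ge1$, the proxy subsystem is
\begin{equation}\label{proxy}
\dot x=F(x,\mu_1,d,e):=f_0(x,d)+g_0(x,d)(\mu_1+e),\qquad \dot\mu_i=\mu_{i+1},\quad i\in[m],\qquad \mu_{m+1}=\nu .
\end{equation}
Here $e=z_1-\mu_1$, and $\bar\mu=\bar\mu_m$ is initialized at $(z_1(0),0,\dots,0)$. A separate tracking controller is responsible for
\begin{equation}\label{tube}
\|e(t)\|\le\rho ,
\end{equation}
where $\rho>0$. A bounded time-varying error bound is covered by taking its supremum. We call $(d,e)$ admissible if $d\in\D$ and $\|e\|\le\rho$. The proxy input must satisfy
\begin{equation}\label{bound}
\|H(x)\nu\|\le N,
\end{equation}
where $H$ is a given smooth invertible matrix function. The basic case is $H=I$; other weights are needed in Sec.~\ref{sec:plant}.

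The guaranteed growth rate of $h_j$ is
\[
\ur_j(x,v)=\min_{d\in\D,\ \|e\|\le\rho}\frac{\pa h_j}{\pa x}F(x,v,d,e).
\]
It is continuous, and it is concave in $v$.

\begin{assumption}\label{as:inward}
For each $x\in\pa\C$ there is $v\in\R^{p_1}$ such that $\ur_j(x,v)>0$ for all $j$ with $h_j(x)=0$.
\end{assumption}

With one constraint and no uncertainty, this means that $L_{f_0}h>0$ at those boundary points where $L_{g_0}h=0$. It is therefore implied by hypothesis (i) of \cite{wx}.

We use barriers in reciprocal form \cite{ames}. Given a smooth function $B(x,\bar\mu)\ge1$ on an open set and $\gamma>0$, define
\begin{gather}
\psi_0=\gamma B-\max_{d\in\D,\ \|e\|\le\rho}\frac{\pa B}{\pa x}F(x,\mu_1,d,e)-\sum_{i=1}^{m-1}\frac{\pa B}{\pa\mu_i}\mu_{i+1},\qquad
\psi_1=-\frac{\pa B}{\pa\mu_m},\nonumber\\
K_{BF}=\{\nu\in\R^{p_1}:\ \psi_0+\psi_1\nu\ge0,\ \|H(x)\nu\|\le N\}.\label{KBF}
\end{gather}
The affine inequality says that $\dot B\le\gamma B$ for all admissible $(d,e)$. Equivalently, $b=1/B$ satisfies $\dot b\ge-\gamma b$.

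Without an input bound, hypotheses (ii) and (iii) can be removed for any $\C$, compact or not. The following statement is a reciprocal variant of the backstepping argument of \cite{taylor,cohen}, and we record it for comparison. Appendix~\ref{app:prop} contains the proof.

\begin{proposition}\label{prop:free}
Let Assumption~\ref{as:inward} hold and let $N=\infty$. There are smooth functions $\gamma:\R^p\to(0,\infty)$ and $B\ge1+\sum_j1/h_j$, the latter defined on $\{x:\min_jh_j(x)>0\}\times\R^{mp_1}$, such that $K_{BF}\ne\emptyset$ throughout this domain. For admissible $(d,e)$ and any locally Lipschitz controller $\nu\in K_{BF}$, a solution starting in the domain remains there for all $t\ge0$, unless $x$ becomes unbounded in finite time.
\end{proposition}

\subsection{Proxy Subsystem Control Design}

Now let $N<\infty$. The design data are constants $\la,T>0$ and $M,\Lambda\ge0$, a smooth target $k:\R^p\to\R^{p_1}$, and smooth lower estimates $r_j(x,v)$ of $\ur_j$. The backup law is the linear filter
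\begin{equation}\label{backup}
\nu_b=\la^mk(x)-\sum_{i=1}^m\binom{m}{i-1}\la^{m-i+1}\mu_i .
\end{equation}
If $x$ is frozen, then \eqref{backup} produces the following value of $\mu_1$ after $s$ time units:
\begin{equation}\label{muhat}
\hat\mu(s)=k(x)+\ee^{-\la s}\sum_{l=0}^{m-1}\frac{s^l}{l!}\Big(\sum_{i=0}^{l}\binom li\la^{l-i}\mu_{i+1}-\la^lk(x)\Big).
\end{equation}
From it we form a weighted prediction of the input and a prediction of each constraint:
\begin{equation}\label{pred}
q(s)=\frac{\ee^{\la s/2}}{N}H(x)\hat\mu^{(m)}(s),\qquad
\hat h_j(s)=h_j(x)+\int_0^sr_j(x,\hat\mu(\tau))\,\di\tau-\frac{\Lambda s^2}{2}.
\end{equation}
The certified set and the PCBF are
\begin{align}
\Ss&=\{(x,\bar\mu):\ \|q(s)\|<1\ \ \forall s\ge0,\quad \hat h_j(s)>0\ \ \forall s\in[0,T],\ j\in[J]\},\label{S}\\
B&=1+\la\int_0^\infty\frac{\|q(s)\|^2}{1-\|q(s)\|^2}\,\di s+\sum_{j=1}^J\Big(\frac1{\hat h_j(T)}+\frac1T\int_0^T\frac{\di s}{\hat h_j(s)}\Big).\label{B}
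\end{align}
A nominal law $\nu_d$, saturated beforehand so that it satisfies \eqref{bound}, is filtered through the convex program
\begin{equation}\label{qp}
\min_{\nu\in K_{BF}}\ \|H(x)(\nu-\nu_d)\|^2 .
\end{equation}
To state the design inequalities, put $V=N(2/\la)^m$ and
\[
\mathcal V(x)=\{v:\|H(x)(v-k(x))\|\le V\},\qquad
\mathcal W(x)=\{F(x,v,d,e):v\in\mathcal V(x),\ d\in\D,\ \|e\|\le\rho\}.
\]
Let $H'(x)[w]$ denote the derivative of $H$ in the direction $w$. Appendix~\ref{app:pcbf} proves the following theorem.

\begin{theorem}\label{thm:pcbf}
Let $\C$ be compact and $\gamma\ge\max\{\la,2/T\}$. Suppose that, for all $x\in\C$, $v\in\mathcal V(x)$, $w\in\mathcal W(x)$, and $j\in[J]$:

(C1) $-M\le r_j(x,v)\le\ur_j(x,v)$ and $\big|\frac{\pa r_j}{\pa x}w\big|+\big|\frac{\pa r_j}{\pa v}\frac{\pa k}{\pa x}w\big|\le\Lambda$;

(C2) $r_j(x,v)\ge\Lambda T$ whenever $h_j(x)\le2T(M+\Lambda T)$ and $\|H(x)(v-k(x))\|\le V\ee^{-\la T/2}$;

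(C3) $\|H'(x)[w]H(x)^{-1}\|\le\la/4$ and $\big\|H(x)\frac{\pa k}{\pa x}w\big\|\le N\la^{1-m}/8$.

\noindent Then $\Ss$ is open, $B$ is smooth on $\Ss$, and the following statements hold.

(a) $K_{BF}\neq\emptyset$ on $\Ss$, and $\nu_b$ satisfies both inequalities in \eqref{KBF} strictly.

(b) For admissible $(d,e)$ and any locally Lipschitz controller $\nu\in K_{BF}$, every solution of \eqref{proxy} that starts in $\Ss$ exists and stays in $\Ss$ for all $t\ge0$. It satisfies $h_j(x)>0$ for all $j$, and
\begin{equation}\label{mubound}
\|H(x)(\mu_1-k(x))\|\le V,\qquad \|H(x)\mu_i\|\le V(\la/2)^{i-1},\quad i=2,\dots,m .
\end{equation}

(c) If $\nu_d$ is locally Lipschitz and satisfies \eqref{bound}, then the solution of \eqref{qp} is locally Lipschitz on $\Ss$.
\end{theorem}

\begin{remark}
Certifying a state by a predicted maneuver is the idea behind backup CBFs \cite{gurriet}, and tightening the prediction against disturbances appears in \cite{vanwijk}. Summing barriers along a prediction is familiar from predictive control \cite{wills}. Here the prediction \eqref{muhat} is explicit, so $B$ requires only one-dimensional integrals. Unlike a soft minimum \cite{rabiee,alan}, these integrals merge all constraints into one inequality without shrinking the set \eqref{S}. Program \eqref{qp} has the closed-form solution \eqref{closed}. On any compact subset of $\Ss$, it returns $\nu_d$ once $\gamma$ is large enough.
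\end{remark}

\subsection{Minimal Input Bound}

We next show that (C1)--(C3) can be met, and we compare the resulting $N$ with what any controller needs. Consider the initial states
\[
\mathcal I_\xi=\{(x,z,0,\dots,0):\ \min_jh_j(x)\ge\xi,\ \|z\|\le R\},
\]
and define two thresholds.
\begin{itemize}
\item $N_P(\xi)$ is the infimum of the $N$ for which some design satisfies (C1)--(C3) and $\mathcal I_\xi\subset\Ss$.
\item $N^*(\xi)$ is the infimum of the $N$ with the following property. For each initial state in $\mathcal I_\xi$ and each admissible measurable signal $(d,e)$, some measurable $\nu$ obeying \eqref{bound} keeps $x(t)\in\C$ for all $t\ge0$.
\end{itemize}
The input in the second definition may depend on the entire future of $(d,e)$. By Theorem~\ref{thm:pcbf}, $N^*\le N_P$. To identify the leading constant, we use one more assumption.

\begin{assumption}\label{as:dir}
There is one constraint $h=h_1$, and its control direction is known. That is, $L_{g_0}h(x,d)=\beta(x,d)\ell(x)$, with a smooth row vector $\ell$ and a continuous scalar $\beta>0$.
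\end{assumption}

The factorization holds if $g_0$ is known, or known up to a positive scalar factor. The vector $\ell$ is allowed to vanish. Under Assumption~\ref{as:dir}, Assumption~\ref{as:inward} does not depend on $\rho$ and is equivalent to
\begin{equation}\label{strict}
x\in\pa\C,\ \ \ell(x)=0\quad\Longrightarrow\quad\min_{d\in\D}L_{f_0}h(x,d)>0 .
\end{equation}
Let $\sigma(x)=\|\ell(x)H(x)^{-1}\|$. With the convention $0/0=0$, define
\begin{gather}
a(x,y)=\max_{d\in\D}\big\{-L_{f_0}h(x,d)+\beta(x,d)\big((R+\rho)\|\ell(x)\|-y\big)\big\},\label{a}\\
D(x)=\int_0^\infty a\Big(x,\frac{s^m}{m!}\Big)_+\di s,\qquad
\Gamma_\rho=\max_{x\in\pa\C}\frac{D(x)^m}{\sigma(x)} .\label{Gamma}
\end{gather}
Thus $a(x,y)$ is the worst outward speed after $\ell\mu_1$ has been raised by $y$, and $D(x)$ is a normalized braking distance. For compact $\C$, condition \eqref{strict} makes $\sigma$ positive on the compact set $\{x\in\pa\C:a(x,0)\ge0\}$, and $D$ vanishes on the rest of $\pa\C$. The maximum is then finite and attained. If $g_0$ is known, we may take $\beta=1$ and evaluate the integral:
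\begin{equation}\label{Gammaknown}
\Gamma_\rho=c_m\max_{x\in\pa\C}\frac{\big((R+\rho)\|L_{g_0}h\|-\min_{d}L_{f_0}h\big)_+^{m+1}}{\|L_{g_0}h\,H^{-1}\|},\qquad c_m=m!\Big(\frac m{m+1}\Big)^m .
\end{equation}
The next theorem is proved in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Let $\C$ be compact.

(a) Under Assumption~\ref{as:inward}, $N_P(\xi)=O(\xi^{-m})$ as $\xi\to0$. In particular, $N_P(\xi)$ is finite for every $\xi>0$. If also $\ur_j(x,z)<0$ for some $j$, some $x\in\C$ with $h_j(x)=0$, and some $\|z\|\le R$, then $\liminf_{\xi\to0}\xi^mN^*(\xi)>0$.

(b) Under Assumptions~\ref{as:inward} and \ref{as:dir},
\[
\lim_{\xi\to0}\xi^mN_P(\xi)=\lim_{\xi\to0}\xi^mN^*(\xi)=\Gamma_\rho .
\]

(c) Under Assumption~\ref{as:dir}, if $\ell(x)=0$ and $\min_dL_{f_0}h(x,d)<0$ at some $x\in\pa\C$, then $\xi^mN^*(\xi)\to\infty$ as $\xi\to0$.
\end{theorem}

\begin{remark}
For an integrator chain approaching a flat wall, $c_m$ comes from the elementary constant-braking calculation, which also underlies a barrier in \cite{breeden}. In a compact set, the maneuver must in addition keep the virtual states bounded and remain safe afterwards. The filter \eqref{backup} does so at no leading-order cost. Started from rest, its input is a Laguerre polynomial times an exponential, and the magnitude of this function is largest at $s=0$. If the target $k$ is far away, the outward motion stops while the input is still close to that largest value. The price is that the bound $V$ in \eqref{mubound} grows as the constant approaches $\Gamma_\rho$.
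\end{remark}

\subsection{Safety Guarantee of the Overall System}

Theorem~\ref{thm:pcbf} uses the inner subsystems only through \eqref{tube}. Regarding $e=z_1-\mu_1$ as a signal in \eqref{proxy}, we obtain the following modular statement.

\begin{corollary}
Let the hypotheses of Theorem~\ref{thm:pcbf} hold, let $(x(0),\bar\mu(0))\in\Ss$, and let $\nu\in K_{BF}$ be locally Lipschitz. If $u$ enforces \eqref{tube}, then $x\in\C$, \eqref{bound}, and \eqref{mubound} hold as long as the solution of \eqref{plant} exists.
\end{corollary}

The model-free tracking result \cite[Proposition 1]{wx} assumes that $\mu_1$ and $\dot\mu_1$ are bounded. Here those bounds are supplied by the filter.

\begin{example}\label{ex:disc}
Take \eqref{disc} with $H=1$. On $\pa\C$, the coefficient $\ell=-2x_1$ vanishes at $(0,\pm1)$, where $L_{f_0}h=2\mp2c$. Hence Theorem~\ref{thm:sharp}(b) applies for $|c|<1$, although \cite[Theorem 1]{wx} does not. For $c=0$, the maximum in \eqref{Gammaknown} is attained at $|x_1|=1$, and $\Gamma_\rho=2^mc_m(R+\rho)^{m+1}$.

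For $c=1$, condition \eqref{strict} holds only with a weak inequality. The function $h$ is still a CBF for \eqref{disc} in the usual sense, because $L_{f_0}h+h=(1-x_2)^2\ge0$ wherever $\ell=0$. Nevertheless, $N^*(\xi)=\infty$ for $0<\xi\le1$. Indeed, $x_2\to1$, so safety forces $x_1\to0$. Given $N$, take $e=\rho\sin(\Omega t)$ with $\rho\Omega^m=2N+2$. Then $x_1^{(m+1)}=\nu+e^{(m)}\ge1$ on periodically recurring intervals of fixed length. An $(m+1)$-th finite difference of $x_1$ is bounded away from zero on these intervals, which contradicts $x_1\to0$. Strictness in Assumption~\ref{as:inward} therefore cannot be dropped.
\end{example}

\section{PCBF Control Design under Actuator Bounds}\label{sec:plant}

We now bound the physical input $u$. This requires some information about the inner subsystems.

\begin{assumption}\label{as:plant}
All $z_i$ and $u$ have dimension $p_1$. For $i\in[n]$, the gain $g_i=g_i(x)$ is known, smooth, and invertible. The unknown drift $f_i$ is measurable in $t$ and locally Lipschitz in the state, uniformly in $t$. For a known continuous function $\bar f$, it satisfies
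\[
\|f_i(t,x,\bar z_i)\|\le\bar f(\|z_1\|)\Big(1+\sum_{l=2}^i\|z_l\|\Big),\qquad t\ge0,\ x\in\C .
\]
\end{assumption}

This class allows bounded mismatched disturbances. It includes fully actuated Euler--Lagrange systems with known inertia and known bounds on the remaining terms.

Set $m=n$, $G_0=I$, $G_i=g_1\cdots g_i$, and $H=G_n^{-1}$. For tracking we use a standard high-gain law with the same rate $\la$ as in \eqref{backup}:
\begin{equation}\label{u}
u=H(x)\Big(\nu-\la^n\sum_{i=1}^n\binom n{i-1}\zeta_i\Big),\qquad \zeta_i=\la^{1-i}\big(G_{i-1}(x)z_i-\mu_i\big).
\end{equation}
Let $\mathcal Z_\xi$ be the set of plant states with $\min_jh_j(x)\ge\xi$ and $\max_i\|z_i\|\le R$. Let $\Gamma_0$ be \eqref{Gamma} evaluated at $\rho=0$. Appendix~\ref{app:plant} proves the following theorem.

\begin{theorem}\label{thm:plant}
Let $\C$ be compact, and let Assumptions~\ref{as:inward} and \ref{as:plant} hold.

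(a) There is $U>0$ such that, for each sufficiently small $\xi$, one design has the following property. For all drifts allowed by Assumption~\ref{as:plant}, all $d$, all initial states in $\mathcal Z_\xi$, and any locally Lipschitz $\nu\in K_{BF}$, the solution under \eqref{u} is global and bounded, and
\[
\min_jh_j(x(t))>0,\qquad\|u(t)\|\le U\xi^{-n},\qquad t\ge0 .
\]

(b) Under Assumption~\ref{as:dir}, statement (a) holds for every $U>\Gamma_0$, with $\rho$ chosen sufficiently small.

(c) Under Assumption~\ref{as:dir}, let $0<U<\Gamma_0$. For each sufficiently small $\xi$, there are an initial state in $\mathcal Z_\xi$ and a signal $d$ such that $x$ leaves $\C$ for all allowed drifts and every measurable input with $\|u\|\le U\xi^{-n}$.
\end{theorem}

Under the assumptions of (b) and (c), the proxy decomposition thus costs no actuator authority at leading order. The same is true of not knowing the inner drifts.

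\begin{example}
The electromechanical system in \cite[Example 2]{wx} has $\dot x=z_1$, $n=2$, $g_1=1/M_0$, and $g_2=1/L_m$. Its drifts grow linearly and its disturbances are bounded, so Assumption~\ref{as:plant} holds. Describe its safe set $[-0.5,0.3]$ by $h=(x+0.5)(0.3-x)/0.8$, which has $|h'|=1$ at both endpoints. By Theorem~\ref{thm:plant} and \eqref{Gammaknown}, the least sufficient input bound is
\[
\Big(\frac89M_0L_mR^3+o(1)\Big)\xi^{-2}.
\]

For comparison, apply the linear high-order CBF recursion \cite{nguyen}, given by $b_0=y$ and $b_i=\dot b_{i-1}+\la_ib_{i-1}$, to the undisturbed chain $y^{(m+1)}=\nu$. The state $(y,-R,0,\dots,0)$ is certified exactly when $y\ge y_*:=R\sum_{i=1}^m\la_i^{-1}$. At $y=y_*$, we have $b_m=0$, and feasibility requires $\nu\ge R\prod_{i=1}^m\la_i$. If $y_*\le\xi$, the arithmetic--geometric mean inequality shows that this is at least $m^mR^{m+1}\xi^{-m}$. That exceeds $c_mR^{m+1}\xi^{-m}$ by the factor $(m+1)^m/m!$, which equals $4.5$ for $m=2$ and grows exponentially in $m$.
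\end{example}

\section{Conclusion}\label{sec:conclusion}

For compact safe sets with a strict inward-pointing condition, we constructed a PCBF with a bounded input, uncertain proxy dynamics, and several constraints. For one constraint with a known control direction, its input bound has the optimal leading constant as the initial margin tends to zero. Under Assumption~\ref{as:plant}, this also holds for the physical input. Optimality at a fixed margin is not claimed. The exact constant for intersecting constraints, or for general uncertainty in $g_0$, remains open.

\appendix

\subsection{Proof of Proposition \ref{prop:free}}\label{app:prop}

We use the gluing argument of Artstein \cite{artstein}. Suppose that a pointwise requirement defines a convex set of values at each point, and that it is met locally by constants. Then a partition of unity gives a smooth function that meets it everywhere.

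The vector $v$ in Assumption~\ref{as:inward} also works at all nearby points of $\pa\C$, because $\ur_j$ is continuous and inactive constraints remain inactive. Since $\ur_j$ is concave in $v$, there is a smooth $k$ with
\begin{equation}\label{k}
\ur_j(x,k(x))>0\quad\text{whenever }x\in\C\text{ and }h_j(x)=0 .
\end{equation}
The same argument gives a smooth $\gamma>0$ such that $\ur_j(x,k(x))+\gamma(x)h_j(x)>0$ on $\C$ for all $j$.

Let $B^0=1+\sum_j1/h_j$ and $k_1=k$. Then $\max_{d,e}\dot B^0<\gamma B^0$ when $\mu_1=k_1$. Suppose inductively that $B^{i-1}$ and $k_i$ are smooth functions of $(x,\bar\mu_{i-1})$, and that $\max_{d,e}\dot B^{i-1}<\gamma B^{i-1}$ when $\mu_i=k_i$. Set
\[
B^i=B^{i-1}+\|\mu_i-k_i\|^2 .
\]
The function $\max_{d,e}\dot B^i$ is continuous, and it is affine in $\mu_{i+1}$ with slope $2(\mu_i-k_i)^\top$. Where the slope vanishes, $B^i=B^{i-1}$ and $\dot B^i=\dot B^{i-1}$. Hence $\max_{d,e}\dot B^i<\gamma B^i$ can be solved for $\mu_{i+1}$ at every point, and gluing gives $k_{i+1}$. For $B=B^m$ we obtain $k_{m+1}\in K_{BF}$.

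Under $\nu\in K_{BF}$, we have $B(t)\le B(0)\exp\int_0^t\gamma(x(s))\,\di s$. Suppose that the maximal interval of existence in the domain is finite and that $x$ is bounded on it. Then $B$ is bounded, so $x$ stays in a compact subset of $\{\min_jh_j>0\}$. It follows successively that $\mu_1,\dots,\mu_m$ are bounded. This contradicts maximality.

\subsection{Proof of Theorem \ref{thm:pcbf}}\label{app:pcbf}

By \eqref{muhat}, $\hat\mu(s)$ is linear in $(k(x),\bar\mu)$. The coefficient of $k(x)$ is $P(\la s)$, where
\begin{equation}\label{P}
P(s)=1-\ee^{-s}\sum_{l=0}^{m-1}\frac{s^l}{l!}=\int_0^s\frac{\ee^{-\tau}\tau^{m-1}}{(m-1)!}\,\di\tau\in[0,1).
\end{equation}
Let $\phi(s)=\ee^{-s/2}\mathcal L_{m-1}(s)$, where $\mathcal L_{m-1}$ is the Laguerre polynomial of degree $m-1$. Rodrigues' formula, orthonormality, and Szeg\H{o}'s inequality \cite[(5.1.5), (5.1.1), (7.21.3)]{szego} give, respectively,
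\begin{equation}\label{laguerre}
P^{(m)}(s)=\ee^{-s/2}\phi(s),\qquad\int_0^\infty\phi(s)^2\,\di s=1,\qquad|\phi(s)|\le1\quad(s\ge0).
\end{equation}
Write \eqref{B} as $B=1+B_0+\sum_{j=1}^JB_j$. The argument has five steps.

\emph{(i) Properties of $\Ss$.} The function $q$ is $\ee^{-\la s/2}$ times a polynomial in $s$ whose coefficients are smooth in $(x,\bar\mu)$. Hence $\max_{s\ge0}\|q(s)\|$ is attained and is continuous in the state, as is $\min_{[0,T]}\hat h_j$. It follows that $\Ss$ is open and that $B$ is smooth on $\Ss$, with differentiation under the integrals allowed.

On $\Ss$, we have $h_j=\hat h_j(0)>0$ and $\|H\hat\mu^{(m)}(s)\|<N\ee^{-\la s/2}$. The function $\hat\mu-k$ and its derivatives vanish at infinity. Repeated integration over $[s,\infty)$ therefore gives
\begin{equation}\label{decay}
\|H\,\pa_s^{i}(\hat\mu(s)-k)\|\le V(\la/2)^{i}\ee^{-\la s/2},\qquad i=0,\dots,m-1 .
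\end{equation}
Thus $\hat\mu(s)\in\mathcal V(x)$, the bounds \eqref{mubound} hold on $\Ss$, and $\Ss$ is bounded.

The sublevel sets of $B$ are compact. Indeed, consider a limit of points of $\Ss$ along which $B$ is bounded. At the limit, $\hat h_j\ge0$ and $1-\|q\|^2\ge0$, and the integrals in \eqref{B} are finite by Fatou's lemma. These functions are locally Lipschitz in $s$, so a zero of any of them would make the corresponding integral diverge. The limit therefore belongs to $\Ss$.

\emph{(ii) The input term.} Fix a point of $\Ss$ and an admissible $(d,e)$. In steps (ii) and (iii), a dot denotes the derivative along \eqref{proxy} with $\nu=\nu_b$, at fixed $s$. Note that $\dot x\in\mathcal W(x)$. With $k$ frozen, moving $\bar\mu$ along the backup flow shifts $\hat\mu$ in $s$. Hence
\begin{equation}\label{shift}
\dot{\hat\mu}(s)=\pa_s\hat\mu(s)+P(\la s)\dot k .
\end{equation}
Differentiating $m$ times in $s$ and using \eqref{laguerre}, we obtain
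\[
\dot q=\pa_sq-\frac\la2q+\dot HH^{-1}q+\frac{\la^m}{N}\phi(\la s)H\dot k .
\]
By (C3),
\[
\Big(\frac{\di}{\di t}-\pa_s\Big)\|q\|^2\le-\frac\la2\|q\|^2+\frac\la4\|q\|\,|\phi(\la s)| .
\]
The right-hand side is at most $\la\phi(\la s)^2/32$, and it is positive only if $\|q\|<1/2$. The function $\Phi(y)=y/(1-y)$ is increasing on $[0,1)$, and $\Phi'\le16/9$ on $[0,1/4]$. Consequently,
\[
\Big(\frac{\di}{\di t}-\pa_s\Big)\Phi(\|q\|^2)\le\frac{\la}{18}\phi(\la s)^2 .
\]
Multiply by $\la$ and integrate over $s\ge0$. Since $q(s)\to0$, this gives
\[
\dot B_0\le-\la\Phi(\|q(0)\|^2)+\frac\la{18}\le\frac{\la}{18}.
\]

\emph{(iii) The constraint terms.} From \eqref{shift}, $0\le P<1$, and (C1),
\begin{align*}
\dot{\hat h}_j(s)&=\frac{\pa h_j}{\pa x}\dot x+r_j(x,\hat\mu(s))-r_j(x,\mu_1)+\int_0^s\Big(\frac{\pa r_j}{\pa x}\dot x+P(\la\tau)\frac{\pa r_j}{\pa v}\dot k\Big)\di\tau\\
&\ge r_j(x,\hat\mu(s))-\Lambda s=\pa_s\hat h_j(s).
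\end{align*}
We claim that $\pa_s\hat h_j(T)\ge-\hat h_j(T)/T$. If $h_j(x)\le2T(M+\Lambda T)$, then \eqref{decay} and (C2) give $\pa_s\hat h_j(T)\ge0$. Otherwise, (C1) gives $\hat h_j(T)\ge T(M+\Lambda T)$ and $\pa_s\hat h_j(T)\ge-M-\Lambda T$. This proves the claim, and so
\[
\dot B_j\le-\frac{\pa_s\hat h_j(T)}{\hat h_j(T)^2}+\frac1T\Big(\frac1{\hat h_j(T)}-\frac1{h_j}\Big)\le\frac2{T\hat h_j(T)}\le\frac2TB_j .
\]

\emph{(iv) Feasibility and invariance.} Steps (ii) and (iii) show that, under $\nu_b$,
\[
\max_{d,e}\dot B\le\frac\la{18}+\frac2T\sum_{j=1}^JB_j<\gamma B .
\]
Also $\nu_b=\hat\mu^{(m)}(0)$, so $\|H\nu_b\|=N\|q(0)\|<N$. This proves (a).

Under any $\nu\in K_{BF}$, we have $B(t)\le\ee^{\gamma t}B(0)$. By step (i), the solution stays in a compact subset of $\Ss$ on each bounded time interval. It is therefore global, which proves (b).

\emph{(v) Regularity of the filter.} Put $y=H\nu/N$, $y_d=H\nu_d/N$, and $\alpha^\top=N\psi_1H^{-1}$. Program \eqref{qp} projects $y_d$, which lies in the unit ball, onto $\{y:\|y\|\le1,\ \psi_0+\alpha^\top y\ge0\}$. Its data are locally Lipschitz, and (a) implies $\psi_0>-\|\alpha\|$. Near a point where $\alpha=0$, we have $\psi_0>\|\alpha\|$, so the solution is $y_d$.

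Where $\alpha\ne0$, define
\[
\hat\alpha=\frac{\alpha}{\|\alpha\|},\qquad c=-\frac{\psi_0}{\|\alpha\|}<1,\qquad\varrho=\sqrt{1-c_+^2}>0,\qquad y^\perp=y_d-\hat\alpha\hat\alpha^\top y_d .
\]
We claim that the solution is
\begin{equation}\label{closed}
y=\max\{\hat\alpha^\top y_d,c\}\,\hat\alpha+\frac{\varrho}{\max\{\varrho,\|y^\perp\|\}}\,y^\perp .
\end{equation}
If $\hat\alpha^\top y_d\ge c$, then $y_d$ is feasible and $\|y^\perp\|\le\varrho$, so \eqref{closed} returns $y_d$. Otherwise, the affine constraint is active. The solution is then $c\hat\alpha$ plus the projection of $y^\perp$ onto the ball of radius $\sqrt{1-c^2}$. For $c\ge0$ this is \eqref{closed}. For $c<0$, the inequality $\hat\alpha^\top y_d<c$ gives $\|y^\perp\|^2<1-c^2$, so both expressions equal $c\hat\alpha+y^\perp$. Formula \eqref{closed} is locally Lipschitz, which proves (c).

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

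The upper bounds rest on Lemma~\ref{lem:upper}, and the lower bounds on Lemma~\ref{lem:lower}. Throughout, $\C$ is compact.

\begin{lemma}\label{lem:upper}
Fix a smooth $k$ and a constant $Y>\max\{\|H(x)(z-k(x))\|:x\in\C,\ \|z\|\le R\}$. Let
\[
\mathcal O=\{(x,v):x\in\C,\ \|H(x)(v-k(x))\|\le2^mY\}.
\]
Let $r_j$ be smooth, with $r_j\le\ur_j$ on $\mathcal O$ and $r_j(x,k(x))>0$ whenever $x\in\C$ and $h_j(x)=0$. Then there are $\delta>0$ and $E<\infty$ such that
\begin{equation}\label{loss}
\int_0^\infty\Big(-r_j\big(x,(1-P(s))z+P(s)k(x)\big)\Big)_+\di s\le E
\end{equation}
for all $j$, all $\|z\|\le R$, and all $x\in\C$ with $h_j(x)\le\delta$.

For any such pair $(\delta,E)$ and any $E'>E$, put $\la=E'/\xi$ and $N=Y\la^m$. For all sufficiently small $\xi$, there are $T,M,\Lambda$ such that (C1)--(C3) hold and $\mathcal I_\xi\subset\Ss$. In particular, $\limsup_{\xi\to0}\xi^mN_P(\xi)\le YE^m$.
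\end{lemma}

\begin{IEEEproof}
By compactness, there is $\varepsilon>0$ such that $r_j(x,v)\ge\varepsilon$ whenever $x\in\C$, $h_j(x)\le\varepsilon$, and $\|H(v-k)\|\le\varepsilon$. For $\delta=\varepsilon$, the integrand in \eqref{loss} is uniformly bounded and vanishes once $Y(1-P(s))\le\varepsilon$. This proves the first claim.

With $N=Y\la^m$, we have $V=2^mY$, so $\mathcal V$ and $\mathcal W$ do not depend on $\la$. Hence (C1) holds with constants $M,\Lambda$ that are independent of $\la$. Choose $\tau_0>0$ with $V\ee^{-\tau_0/2}\le\varepsilon$, and put $T=\tau_0/\la$. Then (C2) holds as soon as $2T(M+\Lambda T)\le\varepsilon$ and $\Lambda T\le\varepsilon$. The right-hand sides in (C3) are $\la/4$ and $Y\la/8$, so (C3) also holds for large $\la$.

At a point of $\mathcal I_\xi$, formulas \eqref{muhat} and \eqref{laguerre} give
\[
\hat\mu(s)=(1-P(\la s))z+P(\la s)k,\qquad q(s)=Y^{-1}\phi(\la s)H(k-z).
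\]
Thus $\|q(s)\|<1$. Now let $s\in[0,T]$. If $h_j(x)\le\delta$, then
\[
\hat h_j(s)\ge\xi-\frac E\la-\frac{\Lambda T^2}2=\Big(1-\frac E{E'}\Big)\xi-O(\xi^2).
\]
Otherwise, $\hat h_j(s)\ge\delta-MT-\Lambda T^2/2$. Both bounds are positive for small $\xi$.
\end{IEEEproof}

\begin{lemma}\label{lem:lower}
Fix $\Theta,S>0$, $x^*\in\C$, and $z,e^*\in\R^{p_1}$. For a sequence $\xi\to0$, consider solutions of \eqref{proxy} on $[0,S\xi]$ that stay in $\C$. Suppose that $x(0)\to x^*$, $\bar\mu(0)=(z,0,\dots,0)$, $\|H(x)\nu\|\le\Theta\xi^{-m}$, and $e\to e^*$ uniformly. Then, for almost all $s\in[0,S]$ and with $d=d(\xi s)$,
\begin{equation}\label{frozen}
\dot h_j(\xi s)\le\frac{\pa h_j}{\pa x}(x^*)F(x^*,z,d,e^*)+\big\|L_{g_0}h_j(x^*,d)H(x^*)^{-1}\big\|\frac{\Theta s^m}{m!}+o(1),
\end{equation}
where the error is uniform in $s$.
\end{lemma}

\begin{IEEEproof}
The difference $\mu_1-z$ is the $m$-fold integral of $\nu$, and $H^{-1}$ is bounded on $\C$. Hence $\mu_1$ and $\dot x$ are bounded on $[0,S\xi]$, independently of $\xi$. It follows that $x\to x^*$ uniformly, and therefore $\|H(x^*)\nu\|\le(\Theta+o(1))\xi^{-m}$. Integrating $m$ times gives
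\[
\|H(x^*)(\mu_1(\xi s)-z)\|\le\Theta s^m/m!+o(1).
\]
Substitute this into $\dot h_j=\frac{\pa h_j}{\pa x}F(x,\mu_1,d,e)$, and use uniform continuity on $\C\times\D$.
\end{IEEEproof}

\emph{(i) Proof of (a).} Take $k$ from \eqref{k}, and take $Y$ as in Lemma~\ref{lem:upper}. For any $\delta>0$, the Weierstrass theorem gives polynomials $r_j$ with
\begin{equation}\label{approx}
\ur_j-\delta\le r_j\le\ur_j\quad\text{on }\mathcal O .
\end{equation}
For small $\delta$, they satisfy the hypotheses of Lemma~\ref{lem:upper}. Thus $N_P(\xi)=O(\xi^{-m})$. Since $N_P$ is nonincreasing, it is finite for every $\xi>0$.

Next, suppose that $x^*\in\C$, $h_j(x^*)=0$, $\|z\|\le R$, and $\ur_j(x^*,z)=-a_0<0$. By Assumption~\ref{as:inward} and scaling, there is $w\in\R^p$ with $\frac{\pa h_i}{\pa x}(x^*)w>1$ for all constraints active at $x^*$. For small $\xi$, the point $x_\xi=x^*+\xi w$ satisfies $\min_ih_i(x_\xi)\ge\xi$ and $h_j(x_\xi)\le c\xi$, with $c>0$ independent of $\xi$. Start at $(x_\xi,z,0,\dots,0)$, apply a constant pair $(d,e^*)$ that attains $\ur_j(x^*,z)$, and set $S=2c/a_0$.

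If $\Theta>\liminf_{\xi\to0}\xi^mN^*(\xi)$, then safe inputs bounded by $\Theta\xi^{-m}$ exist along a sequence $\xi\to0$. Integrating \eqref{frozen} gives $0\le c-a_0S+C\Theta=-c+C\Theta$, where $C>0$ does not depend on $\Theta$. The lower limit is therefore at least $c/C$.

\emph{(ii) Upper bound in (b).} Fix $\Gamma'>\Gamma_\rho$. The function $a(x,\cdot)$ is strictly decreasing. Since $\beta$ has a positive minimum on $\C\times\D$, there is $\bar y>0$ with $a(x,\bar y)<-1$ on $\C$. For $0\le\delta\le1$, define
\[
\mathcal A_\delta=\{x\in\C:h(x)\le\delta,\ a(x,0)\ge-\delta\},\qquad
D_\delta(x)=\int_0^\infty\Big(a\Big(x,\frac{s^m}{m!}\Big)+\delta\Big)_+\di s .
\]
The function $D_\delta(x)$ is jointly continuous. As $\delta\downarrow0$, the compact sets $\mathcal A_\delta$ decrease to $\mathcal A_0$. On $\mathcal A_0$, we have $\sigma>0$ by \eqref{strict}, and hence $D^m<\Gamma'\sigma$. By compactness, we can fix $\delta\in(0,1]$ and $\sigma_0>0$ such that $\tilde\sigma:=\sigma^2/\sqrt{\sigma^2+\delta^2}$ satisfies
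\begin{equation}\label{collar}
\tilde\sigma\ge\sigma_0\quad\text{and}\quad D_\delta^m\le\Gamma'\tilde\sigma\qquad\text{on }\mathcal A_\delta .
\end{equation}

Fix $\eta>0$, and take any $\kappa$ with $\kappa\sigma_0P(\eta)\ge\bar y$. Set
\[
k=\kappa\,\frac{H^{-1}(\ell H^{-1})^\top}{\sqrt{\sigma^2+\delta^2}},\qquad Y=\kappa+R\max_{\C}\|H\| .
\]
Then $\|Hk\|<\kappa$, so $Y$ is allowed in Lemma~\ref{lem:upper}. Moreover, $\ell k=\kappa\tilde\sigma\ge0$. Choose $r$ as in \eqref{approx}. For $x\in\C$, $\|z\|\le R$, and $\theta\in[0,1]$, definition \eqref{a} gives
\begin{equation}\label{ra}
-r\big(x,(1-\theta)z+\theta k(x)\big)\le a\big(x,\theta\kappa\tilde\sigma(x)\big)+\delta .
\end{equation}

Suppose that $h(x)\le\delta$. If $x\notin\mathcal A_\delta$, the right-hand side of \eqref{ra} is negative for every $\theta$. If $x\in\mathcal A_\delta$, it is negative for $\theta\ge P(\eta)$. In particular, $r(x,k(x))>0$ on $\pa\C$. Furthermore, the integrand in \eqref{loss} vanishes unless $x\in\mathcal A_\delta$ and $s\le\eta$.

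For $s\le\eta$, formula \eqref{P} gives $P(s)\ge\ee^{-\eta}s^m/m!$. By \eqref{ra} and \eqref{collar}, for $x\in\mathcal A_\delta$ the integral in \eqref{loss} is at most
\[
\int_0^\infty\Big(a\Big(x,\ee^{-\eta}\kappa\tilde\sigma\frac{s^m}{m!}\Big)+\delta\Big)_+\di s
=\frac{D_\delta(x)}{(\ee^{-\eta}\kappa\tilde\sigma)^{1/m}}\le\Big(\frac{\ee^{\eta}\Gamma'}{\kappa}\Big)^{1/m}.
\]
Lemma~\ref{lem:upper} now yields $\limsup_{\xi\to0}\xi^mN_P(\xi)\le(Y/\kappa)\ee^\eta\Gamma'$. Letting $\kappa\to\infty$, then $\eta\to0$, and then $\Gamma'\downarrow\Gamma_\rho$, we obtain the upper bound $\Gamma_\rho$.

\emph{(iii) Lower bound in (b), and proof of (c).} In (b), we may assume $\Gamma_\rho>0$, and we let $x^*$ be a maximizer in \eqref{Gamma}. In (c), we let $x^*$ be the given point. In both cases $a(x^*,0)>0$, which forces $\frac{\pa h}{\pa x}(x^*)\ne0$. Hence there are points $x_\xi\to x^*$ with $h(x_\xi)=\xi$. Write $\sigma^*=\sigma(x^*)$ and $\hat\ell=\ell(x^*)^\top/\|\ell(x^*)\|$, with $\hat\ell=0$ if $\ell(x^*)=0$.

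Suppose that $\liminf_{\xi\to0}\xi^mN^*(\xi)<\Theta<\infty$. Let $d^*(s)$ be a measurable maximizer in \eqref{a} at $(x^*,\sigma^*\Theta s^m/m!)$. One exists because the objective is continuous and $\D$ is compact. Choose
\begin{equation}\label{worst}
x(0)=x_\xi,\qquad z=-R\hat\ell,\qquad e=-\rho\hat\ell,\qquad d(t)=d^*(t/\xi).
\end{equation}
Along a sequence $\xi\to0$, there are safe inputs bounded by $\Theta\xi^{-m}$. For these inputs, \eqref{frozen} reads
\[
\dot h(\xi s)\le-a(x^*,\sigma^*\Theta s^m/m!)+o(1).
\]
Integrate over $[0,S\xi]$, divide by $\xi$, and use $h(x(S\xi))\ge0$. In the limit,
\begin{equation}\label{necessary}
\int_0^Sa\Big(x^*,\sigma^*\Theta\frac{s^m}{m!}\Big)\di s\le1\qquad\text{for every }S>0 .
\end{equation}
In (b), $\sigma^*>0$. Taking $S$ to be the zero of the integrand gives $D(x^*)(\sigma^*\Theta)^{-1/m}\le1$, that is, $\Theta\ge\Gamma_\rho$. Together with $N^*\le N_P$ and step (ii), this proves (b). In (c), $\sigma^*=0$, so \eqref{necessary} fails for large $S$. No finite $\Theta$ is then possible, which proves (c).

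\subsection{Proof of Theorem \ref{thm:plant}}\label{app:plant}

For any inputs $u,\nu$ and any $\la\ge1$, the errors in \eqref{u} satisfy $\zeta_1=e$ and
\begin{equation}\label{zeta}
\dot\zeta_i=\la\zeta_{i+1}+\Delta_i\quad(i<n),\qquad\dot\zeta_n=\la^{1-n}(G_nu-\nu)+\Delta_n,
\end{equation}
where $\Delta_i=\la^{1-i}(G_{i-1}f_i+\dot G_{i-1}z_i)$. Write $\zeta$ and $\Delta$ for the stacked vectors. Below, $C$ denotes constants that do not depend on $\la$, on time, on $d$, or on the choice of drifts. We will use the implication
\begin{equation}\label{Delta}
x\in\C,\quad\|\zeta\|\le C,\quad\|\mu_i\|\le C\la^{i-1}\ \ \forall i\in[n]\quad\Longrightarrow\quad\|\Delta\|\le C .
\end{equation}
Indeed, its premises give $\|z_i\|\le C\la^{i-1}$. Hence $\dot x$ and $\dot G_{i-1}$ are bounded, and Assumption~\ref{as:plant} gives $\|f_i\|\le C\la^{i-1}$.

\emph{(i) Proof of (a) and (b).} Use a design from Lemma~\ref{lem:upper}, with $k,Y,r_j$ fixed, $\la=E'/\xi$, and $N=Y\la^n$. The proxy state starts in $\mathcal I_\xi\subset\Ss$. Since $\zeta_1(0)=0$, we have $\|\zeta(0)\|\le C/\la$, which is less than $\rho$ for small $\xi$.

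Let $[0,t_1)$ be the maximal interval on which the solution exists with $(x,\bar\mu)\in\Ss$ and $\|\zeta\|<\rho$. On this interval, \eqref{mubound} holds with $V=2^nY$, so \eqref{Delta} applies. Under \eqref{u}, system \eqref{zeta} becomes $\dot\zeta=\la A\zeta+\Delta$, where $A$ is the block companion matrix of $(s+1)^n$. Variation of constants gives
\[
\|\zeta(t)\|\le C/\la\le\rho/2\qquad\text{on }[0,t_1)
\]
for small $\xi$. Also, \eqref{tube} holds on this interval, so $B(t)\le\ee^{\gamma t}B(0)$. If $t_1$ were finite, the full state would remain in a compact subset of $\{(x,\bar\mu)\in\Ss,\ \|\zeta\|<\rho\}$, contradicting maximality. The solution is therefore global, bounded, and safe, and
\[
\|u\|\le N+C\la^{n-1}=\big(Y(E')^n+O(\xi)\big)\xi^{-n}.
\]
This proves (a).

Under Assumption~\ref{as:dir}, Assumption~\ref{as:inward} holds for every $\rho>0$, by \eqref{strict}. Step (ii) of Appendix~\ref{app:sharp} allows $Y(E')^n$ to be taken below any number exceeding $\Gamma_\rho$. It remains to show that $\Gamma_\rho\to\Gamma_0$ as $\rho\to0$. For $\rho\le1$, the function $D$ vanishes on $\pa\C$ outside the compact set $\mathcal A_0$ formed with $\rho=1$. On that set, $\sigma$ is bounded away from zero and $D$ is jointly continuous in $(x,\rho)$. The convergence follows, which proves (b).

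\emph{(ii) Proof of (c).} Take $x^*$, $x_\xi$, $z$, and $d$ as in \eqref{worst}, with $\rho=0$ and $\Theta=U$. Start the plant at $(x_\xi,z,0,\dots,0)$. Suppose that, along a sequence $\xi\to0$, some allowed drifts and some inputs with $\|u\|\le U\xi^{-n}$ keep $x$ in $\C$ throughout the interval of existence.

Put $\la=1/\xi$, and let $\bar\mu$ be the integrator chain started at $(z,0,\dots,0)$ and driven by $\nu=G_nu$. Then $\|H\nu\|\le U\xi^{-n}$ and $\zeta(0)=0$. Fix $S>0$. For $t\le S\xi$, integration gives $\|\mu_i\|\le C\la^{i-1}$. As long as $\|\zeta\|\le1$, relations \eqref{zeta} and \eqref{Delta} give $\|\dot\zeta\|\le\la\|\zeta\|+C$, and therefore $\|\zeta\|\le C\ee^{S}\xi$.

For small $\xi$, the solution thus exists on $[0,S\xi]$, and $e=\zeta_1\to0$ uniformly there. Lemma~\ref{lem:lower} applies with $e^*=0$ and gives \eqref{necessary} with $\rho=0$ and $\Theta=U$. Hence $U\ge\Gamma_0$, a contradiction.

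\end{document}
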